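\documentclass[12pt, letterpaper]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\AUC}{\mathit{AUC}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Minimax Rates for Penalized Biomarker Combinations in Multicenter Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicenter biomarker study may enroll a small share of the relevant centers and observe few cases in each. We ask how well such a study can choose a linear combination of biomarkers when the target is the center-adjusted AUC minus a penalty on the variance of the center-specific AUCs. Meisner, Parikh and Kerr gave a consistency theorem for this problem. It has no rate, and it requires that all centers eventually be sampled, each with a size much larger than the square of the number of centers. We give finite-sample bounds that need neither requirement and no assumption on the biomarker distributions. Suppose that $m$ of $M$ centers are sampled, with $k$ patients each and $p\ge2$ biomarkers, that the overall prevalence is at least $\rho\le1/4$, and that the center-specific prevalences are bounded away from one. With $f=1-m/M$, the minimax regret for every fixed positive penalty is, up to constant factors, the smaller of one and
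\[
\sqrt{\frac{p}{mk\rho}}+\min\left\{f,\sqrt{\frac{pf}{m\rho}}\right\}+\frac{1}{k\rho\,\min\{k,\log(e+m/p)\}} .
\]
This rate is attained by reweighting the centers with the coefficients of a Chebyshev polynomial. The empirical penalized objective does not attain it. Without the penalty, the last term is replaced by one that is exponentially small in $k$.

\medskip
\textbf{Short title:} Minimax rates for multicenter biomarker combinations
\end{abstract}

\section{Introduction}

When biomarkers are studied at several centers, a useful combination should separate cases from controls within each center, and it should do so about equally well everywhere. Meisner, Parikh and Kerr~\cite{mpk} expressed both aims in one objective: the center-adjusted area under the ROC curve (aAUC), minus $\lambda$ times the variance of the center-specific AUCs. Their main theorem states that the maximizer of a smoothed empirical version attains the best value of this objective in the limit. The limit is taken as the number $m$ of sampled centers tends to the number $M$ in the population, with center sizes $n_c$ such that $\sqrt{n_c}/m\to\infty$.

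Many studies are far from this limit. In the acute kidney injury data analyzed in~\cite{mpk}, the smallest of the six centers contributed 53 patients, and the prevalence was as low as 7.8\%. All the simulations in that paper have $m/M\le0.12$, and one has 500 centers with 20 patients each. For such designs one would like to know how much is lost by having few patients, few centers, or few cases per center, and whether another method would lose less.

We answer these questions up to constant factors. We first construct a new estimate of the penalized objective and bound the regret of its maximizer for arbitrary center sizes. We then prove a lower bound for centers of equal size which, for each fixed $\lambda>0$, matches the upper bound simultaneously in the population size, the number and size of the sampled centers, the number of biomarkers and the prevalence. Finally, we give a finite-sample bound for the original estimator and show that its estimate of the penalty is suboptimal when there are many small centers.

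\section{Background}

We write $D=1$ for a case and $D=0$ for a control, and $\mathbf X\in\mathbb R^p$ for the biomarkers. Center $c$ has prevalence $\pi_c=P(D=1\mid C=c)\in(0,1)$.

\subsection{Penalized center-adjusted AUC}

Let $\mathbf Z^c=\mathbf X^c_D-\mathbf X^c_{\bar D}$ be the difference between the biomarkers of an independent case and control from center $c$. For $\bt$ in the unit sphere $\Theta$ of $\mathbb R^p$, put $\AUC_c(\bt)=P(\bt^\top\mathbf Z^c>0)$. With $w_c=P(C=c\mid D=1)$, define
\[
\mu_j(\bt)=\sum_{c=1}^M w_c\AUC_c(\bt)^j,\qquad
Q(\bt;\lambda)=\mu_1(\bt)-\lambda\{\mu_2(\bt)-\mu_1(\bt)^2\}.
\]
Here $\mu_1$ is the aAUC of Janes and Pepe~\cite{janes}, and $Q$ is the objective of~\cite{mpk}. We measure a combination by its regret,
\[
\Reg(\bt;\lambda)=\sup_{\bt'\in\Theta}Q(\bt';\lambda)-Q(\bt;\lambda).
\]

The estimator $\hat\bt_\lambda$ of~\cite{mpk} maximizes a plug-in version of $Q$. Each $w_c$ is replaced by the center's share $\hat w_c$ of the observed cases. Each $\AUC_c(\bt)$ is replaced by the average of $\Phi\{\bt^\top(\mathbf X^c_{Di}-\mathbf X^c_{\bar Dj})/h_c\}$ over the case--control pairs in that center, where $\Phi$ is the standard normal distribution function. We allow $h_c=0$, meaning that the empirical AUC is used. As in the simulations of~\cite{mpk}, centers without both a case and a control are removed first.

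\subsection{Existing guarantees}

AUC maximization in a single population is well understood. Sherman~\cite{sherman} established asymptotic normality of the maximum rank correlation estimator, and Fan et al.~\cite{fan} allowed the dimension to grow. Cl\'emen\c con, Lugosi and Vayatis~\cite{clv} gave distribution-free regret bounds of order $\sqrt{p/n}$ for ranking from $n$ observations. Smoothed objectives were studied by Ma and Huang~\cite{ma}, and Chen and Huang~\cite{chen} recently developed algorithms that avoid smoothing. These results involve neither the sampling of centers nor a penalty.

For the multicenter objective, the only guarantees we know are the consistency results of~\cite{mpk,mpk2}. A related penalty, the variance of risks across domains, is used in domain generalization~\cite{krueger,xie}. Minimax lower bounds for classification under sampling without replacement are given in~\cite{tolstikhin} for the realizable case.

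\subsection{Polynomial approximation in small strata}

Plug-in estimates can remain biased as small strata accumulate~\cite{neyman}. For functionals of discrete distributions, polynomial approximation reduces this bias by a logarithmic factor, and priors with matching moments give corresponding lower bounds~\cite{jiao,wu16,wu19}. We take the use of Chebyshev weights, and a change of measure for the prior, from Wu and Yang~\cite{wu16,wu19}. A transition when the stratum size is near the logarithm of the number of strata also occurs in estimating a binomial mixing distribution~\cite{tian,vinayak}; see~\cite{lee} for recent work on that problem.

The closest analogue of our problem is treatment effect estimation with $d$ strata and $n$ observations. There Zeng et al.~\cite{zeng} found a plug-in bias of order $d/n$ and a lower bound of order $d/(n\log n)$. We need in addition a correction that works uniformly in $\bt$, and a lower bound for choosing a combination rather than for estimating a number.

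\section{Methods}

Center $c=1,\dots,M$ has a planned sample size $n_c\ge1$. A set $S$ of $m$ centers is observed. In center $c\in S$ there are $Y_c$ cases and $\bar Y_c=n_c-Y_c$ controls. Let
\[
S_j=\{c\in S:\min(Y_c,\bar Y_c)\ge j\},\qquad N=\sum_{c\in S_1}Y_c .
\]
If $N=0$, the estimates below are set to zero.

\subsection{Direct maximization}

For the aAUC we use the usual empirical estimate,
\[
\hat\mu_1(\bt)=\frac1N\sum_{c\in S_1}Y_c\widehat{\AUC}_c(\bt),\qquad
\widehat{\AUC}_c(\bt)=\frac1{Y_c\bar Y_c}\sum_{i,j}I^c_{ij}(\bt),
\]
where $I^c_{ij}(\bt)=1(\bt^\top\mathbf X^c_{Di}>\bt^\top\mathbf X^c_{\bar Dj})$.

\subsection{Penalization}

The penalty requires an estimate of $\mu_2$. Squaring $\widehat{\AUC}_c$ would count sampling noise as heterogeneity. For $c\in S_2$, an estimate of $\AUC_c(\bt)^2$ that is unbiased given $Y_c$ is
\[
U_c(\bt)=\frac{1}{Y_c(Y_c-1)\bar Y_c(\bar Y_c-1)}\sum_{i\ne i'}\sum_{j\ne j'}I^c_{ij}(\bt)I^c_{i'j'}(\bt).
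\]
No such estimate exists for a center with one case, although these centers may hold a large share of all cases. We compensate by changing the weights of the centers with two or more cases. For integers $1\le L\le n$, define
\[
\psi_{n,L}(y)=(-1)^{y-1}\,\frac{2}{L+y}\binom{L+y}{2y}\frac{(n/L)^y}{\binom ny}\quad(1\le y\le L),
\]
and $\psi_{n,L}(y)=0$ for other $y$. Note that $\psi_{n,L}(1)=1$. Put $L_0=\lfloor\frac14\log(m/p)\rfloor$ and $L_c=\max\{1,\min(n_c-2,L_0)\}$, and let
\[
\hat\mu_2(\bt)=\left[\frac1N\sum_{c\in S_2}\{Y_c-\psi_{n_c,L_c}(Y_c)\}U_c(\bt)\right]_0^1,
\]
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. The proposed combination $\check\bt_\lambda$ is any measurable maximizer over $\Theta$ of
\[
\hat\mu_1(\bt)-\lambda\{\hat\mu_2(\bt)-\hat\mu_1(\bt)^2\}.
\]
This function takes finitely many values, so its maximum is attained. It depends on neither $M$ nor the prevalences.

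\subsection{Finite-sample results}

We use three conditions.
\begin{enumerate}
\item[(B1)] The set $S$ is a simple random sample of $m$ of the $M$ centers. Given $S$, the observations are independent, and those from center $c$ have the law of $(D,\mathbf X)$ given $C=c$.
\item[(B2)] The planned sizes $n_c$ are proportional to $P(C=c)$.
\item[(B3)] For some $\alpha\in(0,1/2]$, every center has $\pi_c\le1-\alpha$.
\end{enumerate}
Condition (B2) makes the case counts proportional in expectation to the weights $w_c$; it is relaxed in Section~\ref{sec:orig}. Condition (B3) ensures a supply of controls. The prevalences may be arbitrarily small, and the biomarker distributions are unrestricted.

Let $\nu=M^{-1}\sum_cn_c\pi_c$ be the expected number of cases in a sampled center, so that $w_c=n_c\pi_c/(M\nu)$. Write $f=1-m/M$ and $\ell=\log(e+m/p)$, and define
\begin{align*}
\eps_1&=\sqrt{\frac p{m\nu}},&
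\eps_2&=\min\left\{f,\sqrt{\frac{pfM\sum_cw_c^2}{m}}\right\},\\
\eps_3&=\sum_{c=1}^Mw_c\pi_c^{n_c-1},&
\eps_4&=\frac1{M\nu}\sum_{c=1}^M\frac1{\min(n_c,\ell)} .
\end{align*}
These terms arise, in order, from sampling patients, sampling centers, centers with no controls, and estimating the penalty from small centers. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\begin{theorem}\label{thm:upper}
Suppose (B1)--(B3) hold. For every $\lambda\ge0$,
\[
E\Reg(\check\bt_\lambda;\lambda)\lesssim(1+\lambda)(\eps_1+\eps_2+\eps_3)+\lambda\min(1,\eps_4),
\]
with a constant that depends only on $\alpha$.
\end{theorem}

Our main result shows that this bound cannot be improved when the centers have a common size $n_c=k$. Let $\mathcal P_\rho$ be the set of populations that satisfy (B2) and (B3) and have overall prevalence $M^{-1}\sum_c\pi_c\ge\rho$. Under (B1), define the minimax regret
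\[
\mathcal R_\lambda=\inf_{\tilde\bt}\sup_{\mathcal P_\rho}E\Reg(\tilde\bt;\lambda),
\]
where $\tilde\bt$ ranges over all estimators with values in $\Theta$, including randomized ones. Put
\[
r_1=\min\left\{1,\sqrt{\frac p{mk\rho}}\right\},\quad
r_2=\min\left\{f,\sqrt{\frac{pf}{m\rho}}\right\},\quad
r_3=\min\left\{1,\frac1{k\rho\min(k,\ell)}\right\}.
\]

\begin{theorem}\label{thm:minimax}
Let $1\le m\le M$, $k\ge1$, $p\ge2$, $0<\rho\le1/4$ and $0\le\lambda\le\Lambda$. Then
\[
r_1+r_2+\lambda r_3+20^{-k}\ \lesssim\ \mathcal R_\lambda\ \le\ \sup_{\mathcal P_\rho}E\Reg(\check\bt_\lambda;\lambda)\ \lesssim\ r_1+r_2+\lambda r_3+(1-\alpha)^k,
\]
with constants that depend only on $\alpha$ and $\Lambda$. In particular, for every $\lambda>0$,
\[
\mathcal R_\lambda\asymp r_1+r_2+r_3,
\]
with constants that depend only on $\alpha$ and $\lambda$. The lower bounds still hold if all case and control distributions are required to be finite mixtures of nonsingular normal distributions.
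\end{theorem}

The same arguments apply to the original estimator. Define the smoothing error
\[
\beta(h)=\sup_{\bt\in\Theta}\sum_cw_cE\,\Phi(-|\bt^\top\mathbf Z^c|/h)\quad(h>0),\qquad\beta(0)=0 .
\]

\begin{theorem}\label{thm:plug}
Suppose (B1)--(B3) hold. For all $\lambda,h\ge0$ and any bandwidths $h_c\ge0$, which may depend on the data,
\[
E\Reg(\hat\bt_\lambda;\lambda)\lesssim(1+\lambda)\Big\{\eps_1+\eps_2+\eps_3+\beta(h)+P\Big(\max_{c\in S_1}h_c>h\Big)\Big\}+\frac\lambda\nu,
\]
with a constant that depends only on $\alpha$.
\end{theorem}

Appendix A proves Theorems~\ref{thm:upper} and~\ref{thm:plug}. The errors of different centers are summed before the supremum over $\bt$ is taken, so no single center needs to be estimated accurately. A Chebyshev identity then controls the bias of $\hat\mu_2$. Appendix B proves Theorem~\ref{thm:minimax}. It reduces the choice of a combination to the choice of $p-1$ signs and gives one prior for each term of the lower bound.

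\subsection{Data-dependent choice of $\lambda$}

The proofs of Theorems~\ref{thm:upper} and~\ref{thm:plug} use only the uniform errors in estimating $\mu_1$ and $\mu_2$, and these do not involve $\lambda$. Both bounds therefore remain valid, with $\Lambda$ in place of $\lambda$ on the right, when the fit and the regret use a data-dependent $\hat\lambda\in[0,\Lambda]$. This covers the leave-one-center-out procedure of~\cite{mpk}.

\section{Results}

\subsection{Without penalization ($\lambda=0$)}

Since $r_1\ge(mk)^{-1/2}$, the exponential terms in Theorem~\ref{thm:minimax} are negligible once $k\ge\alpha^{-1}\log m$. In that range $\mathcal R_0\asymp r_1+r_2$, and maximizing the empirical aAUC is rate optimal. Centers of logarithmic size thus suffice, whereas the condition in~\cite{mpk} is $k/m^2\to\infty$. The term $20^{-k}$ shows that no method is uniformly consistent when $k$ stays bounded.

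\subsection{With penalization ($\lambda>0$)}

Fix $\lambda>0$ and $\alpha$, and let $M,m,k,p,\rho$ vary. By Theorem~\ref{thm:minimax}, the regret can be made to vanish uniformly over $\mathcal P_\rho$ if and only if
\[
\frac{mk\rho}p\to\infty,\qquad\min\left\{f,\frac p{m\rho}\right\}\to0,\qquad k\rho\min(k,\ell)\to\infty .
\]
For fixed $p$ and $\rho$ it is enough that $m,k\to\infty$, at any relative speed and with any sampling fraction.

Theorem~\ref{thm:plug} has $1/\nu$ where Theorem~\ref{thm:upper} has the smaller term $\eps_4$. This loss is real, and it occurs even without smoothing.

\begin{proposition}\label{prop:plug}
Fix $\lambda>0$, $k\ge3$, $\rho\le1/4$ and $p=2$, and let every $h_c=0$. There are populations in $\mathcal P_\rho$, with $m=M\to\infty$, such that with probability tending to one
\[
\Reg(\hat\bt_\lambda;\lambda)\gtrsim\frac1{1+k\rho},
\]
with a constant that depends only on $\lambda$.
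\end{proposition}

The proof is in Appendix C. In the same limit, the worst-case expected regret of $\check\bt_\lambda$ has order $1/(1+k^2\rho)$. The contrast is sharpest for a rare outcome. Take $p=2$, $m=M$ and $\rho=1/k$, which allows an average of one case per center. Then $\check\bt_\lambda$ is uniformly consistent whenever $m,k\to\infty$. By Proposition~\ref{prop:plug}, the unsmoothed plug-in estimator is not, if $m$ grows quickly enough.

\subsection{The original asymptotic regime}\label{sec:orig}

If (B2) fails, apply Theorems~\ref{thm:upper} and~\ref{thm:plug} with the weights $w_c^\circ=n_c\pi_c/(M\nu)$. Passing from $w^\circ$ to $w$ changes $Q$ by at most $(1+3\lambda)\sum_c|w_c-w_c^\circ|$, so the bounds increase by at most twice this amount.

Consider a fixed population with $m=M$ and all $n_c\to\infty$. Condition (B3) then holds for some $\alpha$. With $n_D=\sum_cY_c$ and $0/0=0$,
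\[
\sum_c\big|E(Y_c/n_D)-w_c^\circ\big|\le E\big|n_D/(M\nu)-1\big|\le(M\nu)^{-1/2}.
\]
Hence condition (A2) of~\cite{mpk}, which is $\sum_c|E(Y_c/n_D)-w_c|\to0$, implies $\sum_c|w_c-w^\circ_c|\to0$. It follows that $\check\bt_\lambda$ is consistent, without the density, support and attainment conditions (A3)--(A5) of~\cite{mpk}.

If also $h_c\to0$ in probability and $P(\bt^\top\mathbf Z^c=0)=0$ for all $c$ and $\bt\in\Theta$, then $\beta(h)\to0$ as $h\to0$ by Dini's theorem. Theorem~\ref{thm:plug} then gives the conclusion of~\cite{mpk} for $\hat\bt_\lambda$. Smoothing does need some such restriction on ties. Appendix C gives an example with one discrete biomarker in which (A1)--(A5) hold and the smoothed estimator is inconsistent.

\section{Discussion}

We have found the minimax regret for the penalized center-adjusted AUC and a combination that attains it. The three terms correspond to three design choices. Additional patients reduce $r_1$ wherever they are recruited, but only additional centers reduce $r_2$. Additional centers reduce $r_3$ logarithmically until $\log(m/p)$ is about $k$, after which only larger centers help. This last term is the cost of asking for similar performance across centers.

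The results have limits. The lower bound is for equal center sizes and a bounded range of $\lambda$. When $\lambda=0$ and $k$ is much smaller than $\log m$, we have not identified the base of the exponential term. The rates are worst-case, and a particular smooth population may allow faster convergence.

Like the theorem of~\cite{mpk}, our results concern global maximizers of nonconvex objectives, and we have not studied computation. We also have not optimized constants. With our choice of $L_0$, the reweighting takes effect only when $m/p\ge e^8$, so a less conservative choice of degree would need numerical study before use in practice.

\section*{Appendix A}

Write $\|\cdot\|_\infty$ for the supremum over $\bt$. Call a class of $[0,1]$-valued functions \emph{regular} if, for every probability measure $\mathsf P$ and every $u\in(0,1]$, the logarithm of its $u$-covering number in $L_2(\mathsf P)$ is at most an absolute constant times $p\log(e/u)$.

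A VC-subgraph class of index $O(p)$ is regular~\cite[Theorem 2.6.7]{vdvw}. This covers $z\mapsto1(\bt^\top z>0)$ and $z\mapsto\Phi(\bt^\top z)$ with $\bt\in\mathbb R^p$, which are monotone transformations of a linear space. Products and minima of two regular classes are regular, because these operations are Lipschitz. In particular, the kernels
\begin{equation}\label{eq:kernels}
1,\qquad1(\bt^\top z>0),\qquad1(\bt^\top z>0)1(\bt^\top z'>0),\qquad\Phi(-|\bt^\top z|/h)
\end{equation}
form regular classes. All classes used below are jointly Borel in the parameter and the argument, so their suprema are universally measurable.

\begin{lemma}\label{lem:max}
Let $\mathcal F$ be regular, and let the pairs $(a_i,\zeta_i)$ be independent, with $a_i$ real and square integrable. Then
\[
E\sup_{\varphi\in\mathcal F}\Big|\sum_i\{a_i\varphi(\zeta_i)-Ea_i\varphi(\zeta_i)\}\Big|\lesssim\Big(p\sum_iEa_i^2\Big)^{1/2}.
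\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $2E\sup_\varphi|\sum_i\xi_ia_i\varphi(\zeta_i)|$, with independent uniform signs $\xi_i$. Condition on the pairs and put $A^2=\sum_ia_i^2$. If $A>0$, the process is sub-Gaussian for $A$ times the $L_2$ distance of the measure with mass $a_i^2/A^2$ at $\zeta_i$. Dudley's inequality~\cite[Corollary 2.2.8]{vdvw} bounds its expected supremum by a constant times $A+A\int_0^1\sqrt{p\log(e/u)}\,du\lesssim A\sqrt p$. Finally, $EA\le(EA^2)^{1/2}$.
\end{proof}

Let $j\in\{1,2\}$ and let $\{K_{\bt}\}$ be a regular class on $(\mathbb R^p)^j$. Let $\bar K_c(\bt)$ be the expectation of $K_{\bt}$ at $j$ independent copies of $\mathbf Z^c$. Let $\hat K_c(\bt)$ be the average of $K_{\bt}$ over the differences from all ordered choices of $j$ disjoint case--control pairs in center $c$, and zero if there is no such choice.

\begin{lemma}\label{lem:master}
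Suppose that $g_c(y)=0$ unless $j\le y\le n_c-j$. With $Y_c\sim\mathrm{Binomial}(n_c,\pi_c)$ and $0/0=0$, put
\[
v_c=\Var g_c(Y_c)+E\frac{g_c(Y_c)^2}{\min(Y_c,\bar Y_c)} .
\]
Under (B1) and (B2),
\[
E\Big\|\frac1{m\nu}\sum_{c\in S}g_c(Y_c)\hat K_c-\sum_{c=1}^Mw_c\bar K_c\Big\|_\infty
\lesssim\sqrt{\frac{p\sum_cv_c}{mM\nu^2}}+\frac{\sum_c|Eg_c(Y_c)-n_c\pi_c|}{M\nu}+\eps_2 .
\]
\end{lemma}

\begin{proof}
Write $\bar g_c=Eg_c(Y_c)$. The difference is the sum of
\begin{align*}
\mathrm I&=\frac1{m\nu}\sum_{c\in S}g_c(Y_c)(\hat K_c-\bar K_c),&
\mathrm{II}&=\frac1{m\nu}\sum_{c\in S}\{g_c(Y_c)-\bar g_c\}\bar K_c,\\
\mathrm{III}&=\frac1{m\nu}\sum_{c\in S}(\bar g_c-n_c\pi_c)\bar K_c,&
\mathrm{IV}&=\frac Mm\sum_{c\in S}w_c\bar K_c-\sum_{c=1}^Mw_c\bar K_c .
\end{align*}

For I, condition on $S$ and all outcomes. We use Hoeffding's representation of a U-statistic~\cite{hoeffding}, as in~\cite{clv}. For $c\in S_j$, let $t_c=\lfloor\min(Y_c,\bar Y_c)/j\rfloor\ge\min(Y_c,\bar Y_c)/3$. Each ordering of the cases and of the controls gives $t_c$ independent groups of $j$ consecutive pairs. The statistic $\hat K_c$ is the average, over orderings, of the mean of $K_{\bt}$ over these groups. Move the average over orderings outside the norm, and apply Lemma~\ref{lem:max} to the groups of all centers together, with weights $g_c(Y_c)/t_c$. The conditional expectation of $m\nu\|\mathrm I\|_\infty$ is then $\lesssim\{p\sum_{c\in S_j}g_c(Y_c)^2/t_c\}^{1/2}$. Since $P(c\in S)=m/M$, Jensen's inequality bounds $E\|\mathrm I\|_\infty$ by a multiple of the first term.

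The functions $c\mapsto\bar K_c(\bt)$ form a regular class. Indeed, by Jensen's inequality their $L_2$ distances are at most those of the kernels under the corresponding mixture distribution. Lemma~\ref{lem:max}, applied given $S$, therefore bounds $E\|\mathrm{II}\|_\infty$ by a multiple of the first term as well. The triangle inequality bounds $E\|\mathrm{III}\|_\infty$ by the second term.

For IV, we have $E\|\mathrm{IV}\|_\infty\le\sum_cw_cE|(M/m)1(c\in S)-1|=2f$. Also, $(m/M)\mathrm{IV}$ is the centered sum of $w_c\bar K_c$ over $S$, and it is minus the centered sum over the complement of $S$. Use whichever set has size $t=\min(m,M-m)\le2mf$. The expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement (\cite{hoeffding}; see~\cite[Proposition A.1.9]{vdvw}). Hence Lemma~\ref{lem:max} gives
\[
E\|\mathrm{IV}\|_\infty\lesssim\frac Mm\sqrt{\frac{pt\sum_cw_c^2}{M}}\lesssim\sqrt{\frac{pfM\sum_cw_c^2}m}.\qedhere
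\]
\end{proof}

\begin{lemma}\label{lem:weights}
Let $Y\sim\mathrm{Binomial}(n,\pi)$ with $\pi\le1-\alpha$, and let $1\le L\le\max(1,n-2)$. Put
\[
g^{(1)}(y)=y1(y<n),\qquad g^{(2)}(y)=\{y-\psi_{n,L}(y)\}1(2\le y\le n-2),
\]
and define $v^{(1)},v^{(2)}$ from these functions as in Lemma~\ref{lem:master}. Then, with constants depending only on $\alpha$,
\begin{align*}
|Eg^{(1)}(Y)-n\pi|&=n\pi^n,& v^{(1)}&\lesssim n\pi,\\
|Eg^{(2)}(Y)-n\pi|&\lesssim1/L,& v^{(2)}&\lesssim n\pi+16^L1(L\ge2).
\end{align*}
\end{lemma}

\begin{proof}
For $1\le y<n$,
\[
\frac{y^2}{\min(y,n-y)}\le y+\frac{y^2}{n-y}\le\frac{2ny}{n-y+1}.
\]
Since $\binom ny\,y/(n-y+1)=\binom n{y-1}$, we have $E\{Y/(n-Y+1)\}\le\pi/(1-\pi)$. Thus
\begin{equation}\label{eq:ratio-moment}
E\{g^{(1)}(Y)^2/\min(Y,n-Y)\}\le2n\pi/\alpha .
\end{equation}
Also $g^{(1)}(Y)=Y-n1(Y=n)$. This gives the stated bias, and a variance of at most $2n\pi+2n^2\pi^n\lesssim n\pi$.

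Write $\psi=\psi_{n,L}$. The Chebyshev polynomial of degree $L$ has the expansion
\[
T_L(1-2t)=\sum_{y=0}^L\frac L{L+y}\binom{L+y}{2y}(-4t)^y .
\]
With $x=\pi/(1-\pi)$ and $t=nx/(4L)$, it follows that
\[
E\psi(Y)=\frac2L\,\frac{1-T_L(1-2t)}{(1+x)^n}.
\]
If $t\le1$, then $|T_L(1-2t)|\le1$. If $t>1$, then
\[
|T_L(1-2t)|\le(4t)^L=(nx/L)^L\le\tbinom nLx^L\le(1+x)^n .
\]
In both cases $|E\psi(Y)|\le4/L$. Since $\binom ny\ge(n/y)^y\ge(n/L)^y$ for $1\le y\le L$, we also have $|\psi|\le4^L$. If $L=1$, then $E\psi(Y)^2=P(Y=1)\le n\pi$.

For $n\le2$, we have $g^{(2)}=0$ and $L=1$, and the claims are immediate. For $n\ge3$, we have $L\le n-2$, $\psi(0)=0$ and $\psi(1)=1$, so
\[
g^{(2)}(Y)=Y-\psi(Y)-Y1(Y\ge n-1).
\]
Since $P(Y\ge n-1)\le n\pi^{n-1}$, the variable $Y1(Y\ge n-1)$ has mean at most $n^2\pi^{n-1}\lesssim1/n\le1/L$ and second moment at most $n^3\pi^{n-1}\lesssim n\pi$. This bounds the bias and variance of $g^{(2)}$. The remaining part of $v^{(2)}$ is at most $4n\pi/\alpha+2E\psi(Y)^2$, by \eqref{eq:ratio-moment}.
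\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eps=\eps_1+\eps_2+\eps_3$ and $A_0=N/(m\nu)$. Let $A_1$ and $A_2$ be the sums in the definitions of $\hat\mu_1$ and $\hat\mu_2$, divided by $m\nu$, so that $\hat\mu_j=[A_j/A_0]_0^1$. Apply Lemmas~\ref{lem:master} and~\ref{lem:weights} with $g^{(1)}$ and the first two kernels in \eqref{eq:kernels}. This gives
\[
E|A_0-1|+E\|A_1-\mu_1\|_\infty\lesssim\eps .
\]
With $g^{(2)}$ and the third kernel, they give
\begin{equation}\label{eq:A2}
E\|A_2-\mu_2\|_\infty\lesssim\eps_1+\eps_2+\frac1{M\nu}\sum_c\frac1{L_c}+1(L_0\ge2)\frac{4^{L_0}}\nu\sqrt{\frac pm}.
\end{equation}
We have $L_c\gtrsim\min(n_c,\ell)$. If $L_0\ge2$, then $4^{L_0}\sqrt{p/m}\le(4/e^2)^{L_0}\lesssim1/\ell$. So the last two terms of \eqref{eq:A2} are $\lesssim\eps_4$.

For every real $A$ and every $a\in[0,1]$,
\begin{equation}\label{eq:ratio}
\big|[A/A_0]_0^1-a\big|\le2|A-a|+2|A_0-1| .
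\end{equation}
Indeed, if $A_0\ge1/2$ the left side is at most $2|A-aA_0|$, and otherwise the right side exceeds one. Therefore
\[
E\|\hat\mu_1-\mu_1\|_\infty\lesssim\eps,\qquad E\|\hat\mu_2-\mu_2\|_\infty\lesssim\eps+\min(1,\eps_4).
\]
The regret of a maximizer is at most twice the uniform error of its objective. Hence
\[
\Reg(\check\bt_\lambda;\lambda)\le2(1+2\lambda)\|\hat\mu_1-\mu_1\|_\infty+2\lambda\|\hat\mu_2-\mu_2\|_\infty,
\]
and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
The unsmoothed plug-in objective uses $\hat\mu_1$, and estimates $\mu_2$ by $A_2'/A_0$, where $A_2'=(m\nu)^{-1}\sum_{c\in S_1}Y_c\widehat{\AUC}_c^2$. Set $U_c=0$ for $c\in S_1\setminus S_2$. For every $c\in S_1$,
\[
\|\widehat{\AUC}_c^2-U_c\|_\infty\le1/Y_c+1/\bar Y_c .
\]
For $c\in S_2$, the right side bounds the fraction of terms $I^c_{ij}I^c_{i'j'}$ with $i=i'$ or $j=j'$. For the other centers it exceeds one. Moreover,
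\[
E\{Y_c(1/Y_c+1/\bar Y_c)1(1\le Y_c<n_c)\}\le2E\{n_c/(\bar Y_c+1)\}\le2/\alpha .
\]
Thus $A'_2$ differs from $(m\nu)^{-1}\sum_{c\in S_2}Y_cU_c$ by at most $2/(\alpha\nu)$ in expected uniform norm. Apply Lemmas~\ref{lem:master} and~\ref{lem:weights} with $L=1$ to the latter sum, and then use \eqref{eq:ratio}. This gives $E\|A'_2/A_0-\mu_2\|_\infty\lesssim\eps+1/\nu$. The unsmoothed objective therefore has expected uniform error $\lesssim(1+\lambda)\eps+\lambda/\nu$.

Now let $h>0$. If $0<h_c\le h$, then $|\Phi(u/h_c)-1(u>0)|\le\Phi(-|u|/h)$. As a function of the estimated center-specific AUCs, the objective has partial derivatives bounded by $(1+2\lambda)\hat w_c$ on the unit cube. So on the event $\max_ch_c\le h$, smoothing changes the objective by at most $(1+2\lambda)\|\sum_c\hat w_c\hat K_c\|_\infty$, where $K$ is the fourth kernel in \eqref{eq:kernels}. By Lemmas~\ref{lem:master} and~\ref{lem:weights} and by \eqref{eq:ratio}, this norm has expectation $\lesssim\beta(h)+\eps$. If $h=0$, there is no change on that event. Off the event, the regret is at most $1+\lambda$.
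\end{proof}

\section*{Appendix B}

This appendix proves Theorem~\ref{thm:minimax}. On $\mathcal P_\rho$ we have $\nu\ge k\rho$, $\eps_3\le(1-\alpha)^{k-1}$ and
\[
M\sum_cw_c^2=\frac{M\sum_c\pi_c^2}{(\sum_c\pi_c)^2}\le\frac1\rho .
\]
The regret never exceeds $1+\lambda$, so the upper bound follows from Theorem~\ref{thm:upper}. The statement for fixed $\lambda>0$ follows from the two bounds, because $r_3\ge k^{-2}\gtrsim(1-\alpha)^k$. It remains to bound $\mathcal R_\lambda$ below by a multiple of each of $r_1$, $r_2$, $\lambda r_3$ and $20^{-k}$.

\subsection*{Reduction to a choice of signs}

Put $d=p-1$ and $\kappa=1/(2+4\Lambda)$, and let $e_0,\dots,e_d$ be the coordinate vectors. A \emph{mark} is either a pair $(j,t)\in\{1,\dots,d\}\times\{-1,1\}$ or a null symbol. The vector of the mark $(j,t)$ is $te_j-e_0$, and that of the null mark is $-e_0$.

Give center $c$ a mark distribution $a_c$. Each of its cases independently receives a mark from $a_c$, and then a shift $V$. The shift equals $0$ with probability $1-2\kappa$, equals $e_0$ with probability $\kappa$, and equals the vector of the mark with probability $\kappa$. Controls have biomarkers $N(0,\tau^2I/2)$, and cases have biomarkers $V+N(0,\tau^2I/2)$. Then
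\[
\AUC_c(\bt)=E\Phi(\bt^\top V/\tau)\in[\tfrac12-\kappa,\tfrac12+\kappa].
\]
The same AUCs result if the controls carry the marks instead and are shifted by $-V$.

For $s\in\{-1,1\}^d$, put $b_c(s)=\sum_ja_c(j,s_j)$. Given $\bt$, let $s=s(\bt)$ list the signs of $\theta_1,\dots,\theta_d$, with zero counted as positive. The vector $u$ of any mark other than $(1,s_1),\dots,(d,s_d)$ satisfies $\bt^\top u\le-\theta_0$. Hence
\[
\AUC_c(\bt)\le\tfrac12-\kappa+\kappa\Phi(\theta_0/\tau)+\kappa\{b_c(s)+\Phi(-\theta_0/\tau)\}=\tfrac12+\kappa b_c(s).
\]
For $\bt$ proportional to $(1,2s_1,\dots,2s_d)$, the two sides agree in the limit $\tau\to0$, uniformly over $a_c$.

The partial derivative of $Q$ with respect to $\AUC_c$ is $w_c\{1-2\lambda(\AUC_c-\mu_1)\}$. It is nonnegative when all the AUCs lie in an interval of length $2\kappa$. Let $Q^*(s)$ be the value of the objective at the AUCs $\frac12+\kappa b_c(s)$. We conclude that, uniformly over $\bt$ and over these populations,
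\[
\Reg(\bt;\lambda)\ge\max_{s'}Q^*(s')-Q^*(s(\bt))-o(1)\qquad(\tau\to0).
\]
The biomarkers can be simulated from the outcomes and marks without knowing the population. It therefore suffices to bound below the Bayes risk of an arbitrary randomized rule $\hat s$ that observes $S$, the outcomes and the marks, under the nonnegative loss $\max_sQ^*(s)-Q^*(\hat s)$.

For a constant $b_0\in[0,1]$, put $x(s)=\sum_cw_c\{b_c(s)-b_0\}$ and $G(x)=\kappa x+\lambda\kappa^2x^2$. Then
\begin{equation}\label{eq:Qstar}
Q^*(s)=\tfrac12+\kappa b_0+G(x(s))-\lambda\kappa^2\sum_cw_c\{b_c(s)-b_0\}^2,
\end{equation}
and $\kappa/2\le G'\le1$ on $[-1,1]$.

In each prior below, $\sigma$ is uniform on $\{-1,1\}^d$. Write $\Ham$ for Hamming distance. We use Assouad's argument~\cite{tsybakov} in the following form. If changing any one coordinate of $\sigma$ changes the law of the data by at most $1/2$ in total variation, then $E\Ham(\hat s,\sigma)\ge d/4$.

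\subsection*{The term $r_1$}

Give every center prevalence $\rho$ and marks $a_c(j,t)=(1+\delta t\sigma_j)/(2d)$, where $\delta=\frac14\min\{1,\sqrt{d/(mk\rho)}\}$. The loss is $\kappa\delta\Ham(\hat s,\sigma)/d$. The expected number of marks is $mk\rho$. So the Kullback--Leibler divergence between neighboring values of $\sigma$ is
\[
mk\rho\,\frac\delta d\log\frac{1+\delta}{1-\delta}\le\frac{3mk\rho\delta^2}d\le\frac3{16}.
\]
By Pinsker's inequality, the total variation distance is below $1/2$. The risk is therefore at least $\kappa\delta/4\gtrsim r_1$.

\subsection*{The term $r_2$}

We may assume $f>0$. First let $M\ge3$, and put
\[
B=\lceil M\rho/(3d)\rceil,\qquad J=\lceil M\rho/(6B)\rceil .
\]
Then $J\le d$ and $M\rho\le6BJ$. The inequality $\lceil x\rceil\le\max(1,2x)$ gives $B\le\max(1,M\rho/d)$ and $3BJ\le M$.

For an integer $1\le\Delta\le B$ chosen below, form $J$ disjoint blocks of $2B+\Delta$ centers with prevalence $1/2$. Independently in each block $j$, choose $B+\Delta$ centers uniformly at random. All their cases have mark $(j,\sigma_j)$, and all cases in the other $B$ centers have mark $(j,-\sigma_j)$. Centers outside the blocks have prevalence $\rho$ and marks uniform on $(1,\pm1)$.

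With $b_0=1/2$, the last sum in \eqref{eq:Qstar} does not depend on $s$. Each center in a block has weight at least $1/(3BJ+2M\rho)\ge1/(15BJ)$. So the loss is at least
\[
\frac{\kappa\Delta}{30BJ}\,\#\{j\le J:\hat s_j\ne\sigma_j\}.
\]

Reveal the mark of every sampled center in the blocks, which can only lower the Bayes risk. Suppose block $j$ shows $u$ positive and $v$ negative centers. The likelihoods of $\sigma_j=1$ and $\sigma_j=-1$ are proportional to $(B+\Delta)_u(B)_v$ and $(B)_u(B+\Delta)_v$, in falling factorial notation. The first is at least the second if $u\ge v$, so majority vote is optimal. With $W=\sigma_j(u-v)$, the risk is thus
\begin{equation}\label{eq:block}
\gtrsim(\Delta/B)\,P(W\le0).
\end{equation}

Fix the population. In the block, pair each minority center with a majority center, leaving $\Delta$ unpaired. Let $H$ be the number of pairs with exactly one sampled member, and $I$ the number of sampled unpaired centers. Exchanging the members of a pair preserves the law of $S$. Hence, given $(H,I)$, the variable $W-I$ is a sum of $H$ independent uniform signs. Its fourth moment is at most $3H^2$, so the Paley--Zygmund inequality and symmetry give $P(W-I<-\sqrt H/2\mid H,I)\ge3/32$ when $H\ge1$. Since $W-I$ is an integer,
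\begin{equation}\label{eq:W}
P(W\le0)\ge\tfrac3{32}\,P\{H\ge1,\ I\le\max(1,\sqrt H/2)\}.
\end{equation}

Put $\gamma=EH=2Bm(M-m)/\{M(M-1)\}\ge2Bfm/M$. When $B\ge2$, two given pairs both contribute to $H$ with probability $4(m)_2(M-m)_2/(M)_4\le6(\gamma/B)^2$. Thus $EH^2\le\gamma+6\gamma^2$, and Paley--Zygmund gives
\[
P(H>\gamma/2)\ge\min(1,\gamma)/28 .
\]
There are three cases.

\emph{Case $\gamma\ge1$.} Take $\Delta=\min\{B,\max(1,\lfloor\sqrt\gamma M/(200m)\rfloor)\}$. If $\Delta=1$, then $I\le1$. Otherwise $EI\le\sqrt\gamma/200$, so $P(I>\sqrt{\gamma/8})<1/56$. In either case the event on the right of \eqref{eq:W} has probability at least $1/56$. By \eqref{eq:block}, the risk is
\[
\gtrsim\frac\Delta B\gtrsim\min\left\{1,\sqrt{\frac{fM}{mB}}\right\}\ge\min\left\{\sqrt f,\sqrt{\frac{fd}{m\rho}}\right\}\gtrsim r_2 .
\]

\emph{Case $\gamma<1$ and $m\ge M/2$.} Take $\Delta=1$. Then \eqref{eq:W} gives $P(W\le0)\gtrsim\gamma\ge Bf$, and the risk is $\gtrsim f\ge r_2$.

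\emph{Case $\gamma<1$ and $m<M/2$.} Here $Bm/M<1$. Take $\Delta=\lceil B/4\rceil$, so that $EI\le3/4$ and $P(I=0)\ge1/4$. By symmetry $P(W\le0)\ge1/8$, and the risk is $\gtrsim1$.

The only remaining design is $M=2$, $m=1$. Use the same construction with $B=0$ and $J=\Delta=1$. The single center in the block has weight at least $1/2$ and is missed with probability $1/2$, so the risk is again $\gtrsim1$.

\subsection*{The term $\lambda r_3$}

Let $\Gamma>2\Lambda$ be a large constant depending only on $\Lambda$. We may assume $\lambda r_3\ge\Gamma r_1$, since otherwise the bound by $r_1$ suffices. Then $r_1<1$. Since $r_3\le(k\rho)^{-1/2}$, it follows that $m\ge4p$. Put
\[
B=\Big\lfloor\frac M{2d}\Big\rfloor,\qquad L=\max\{2,\min(k,\lceil\log_2(m/d)\rceil)\},\qquad\omega=\frac L{4ek}.
\]
Then $M/4\le dB\le M/2$, $L\le4\min(k,\ell)$ and $\omega\le1/2$.

\emph{A distribution of prevalences.} Let $z_1<\dots<z_L$ be the extremal points of $T_{L-1}$ in $[-1,1]$, mapped affinely onto $[\omega/L^2,\omega]$. Let $q_i=\prod_{i'\ne i}z_{i'}/(z_{i'}-z_i)$. By Lagrange interpolation, $\sum_iq_iR(z_i)=R(0)$ for every polynomial $R$ of degree less than $L$. The $q_i$ alternate in sign, as do the values $\pm1$ of the mapped Chebyshev polynomial at the nodes. Taking $R$ to be that polynomial gives
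\[
\sum_i|q_i|=T_{L-1}\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^{L-1}\le e^2 .
\]
Before mapping, the nodes are the roots of $(1-u^2)T'_{L-1}(u)$. The derivative of this polynomial is $-uT'_{L-1}(u)-(L-1)^2T_{L-1}(u)$. Its modulus is $(L-1)^2$ at interior nodes and $2(L-1)^2$ at the endpoints. Since $|q_i|z_i$ is inversely proportional to this modulus,
\[
|q_i|z_i\le2|q_1|z_1\le2e^2\omega/L^2 .
\]

Define $\delta$ by $1/\delta=\sum_i|q_i|/z_i$. Let $(\pi,\eta)=(z_i,\operatorname{sign}q_i)$ with probability $\delta|q_i|/z_i$. The preceding facts give
\begin{equation}\label{eq:moments}
E\eta\pi=\delta,\qquad E\eta\pi^r=0\ \ (2\le r\le L),\qquad E\pi\le e^2\delta,\qquad E\pi^2\le2\delta/k .
\end{equation}
Also $\delta\ge\omega/(e^2L^2)=1/(4e^3kL)$. Hence $\delta/(\rho+\delta)\ge c_0r_3$ for an absolute constant $c_0>0$.

\emph{The prior.} Form $d$ blocks $\mathcal B_1,\dots,\mathcal B_d$ of $B$ centers each. The other centers, which number at least $M/2$, have prevalence $2\rho$ and $a_c(1,1)=a_c(1,-1)=1/4$. Independently for each $c\in\mathcal B_j$, draw $(\pi_c,\eta_c)$ as above and an independent uniform sign $\xi_c$. Call $t_c=-\eta_c\sigma_j$ the \emph{type} of the center, and set
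\begin{equation}\label{eq:type}
a_c(j,t_c)=(1+\xi_c)/4,\qquad a_c(j,-t_c)=1/4 .
\end{equation}
In every center, the remaining probability goes to the null mark. Every resulting population lies in $\mathcal P_\rho$.

\emph{The signs are hard to recover.} Consider one sampled center of $\mathcal B_j$. Given its type and its number $y$ of cases, the law of its marks does not depend on $\pi_c$. If $y\le1$, this law does not depend on the type either, because $E\xi_c=0$. Write
\[
P_y(\pi)=\binom ky\pi^y(1-\pi)^{k-y}=\sum_{r=y}^k(-1)^{r-y}\binom kr\binom ry\pi^r .
\]
By \eqref{eq:moments}, changing $\sigma_j$ changes the law of this center's data in total variation by at most
\[
\sum_{y=2}^k|E\eta P_y(\pi)|\le\sum_{r=L+1}^k\binom kr(2\omega)^r\le\sum_{r=L+1}^k\Big(\frac{2ek\omega}r\Big)^r\le\sum_{r=L+1}^k2^{-r}.
\]
This is zero if $L\ge k$, and otherwise it is at most $2^{-L}\le d/m$. Given $S$ and $\sigma$, the centers are independent, and $E|S\cap\mathcal B_j|\le m/(2d)$. So the total variation distance for the full data is at most $1/2$. Hence $E\Ham(\hat s,\sigma)\ge d/4$, which implies
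\begin{equation}\label{eq:ham}
P\{\Ham(\hat s,\sigma)\ge d/8\}\ge1/7 .
\end{equation}

\emph{The loss from wrong signs.} Take $b_0=1/4$ and put $\Pi=\sum_c\pi_c$, so that $w_c=\pi_c/\Pi$. We have $b_c(s)-b_0=\xi_c(1-s_j\sigma_j\eta_c)/8$ for $c\in\mathcal B_j$, and $b_c(s)=b_0$ outside the blocks. By \eqref{eq:Qstar}, up to a term that does not depend on $s$,
\[
Q^*(s)=G(x(s))+\frac{\lambda\kappa^2}{32\Pi}\sum_js_j\sigma_j\sum_{c\in\mathcal B_j}\pi_c\eta_c .
\]
Since $0<G'\le1$ and $\lambda\kappa^2\le1$, we get, for all $s$ simultaneously,
\[
Q^*(\sigma)-Q^*(s)\ge\frac1\Pi\left\{\frac{\lambda\kappa^2}{16}B\delta\Ham(s,\sigma)-F\right\},
\]
where
\[
F=\sum_j\Big|\sum_{c\in\mathcal B_j}(\pi_c\eta_c-\delta)\Big|+\sum_j\Big|\sum_{c\in\mathcal B_j}\pi_c\eta_c\xi_c\Big| .
\]
The inner sums have independent centered terms. By \eqref{eq:moments},
\[
EF\le2d\sqrt{\frac{2B\delta}k}\le2M\sqrt{\rho\delta}\sqrt{\frac d{Mk\rho}}\le M(\rho+\delta)r_1,\qquad E\Pi\le8M(\rho+\delta).
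\]
By \eqref{eq:ham} and Markov's inequality, with probability at least $1/21$ we have $\Ham(\hat s,\sigma)\ge d/8$, $F\le21EF$ and $\Pi\le21E\Pi$. On this event, the expression in braces at $s=\hat s$ is at least
\[
\frac{\lambda\kappa^2M\delta}{512}-21M(\rho+\delta)r_1\ge M(\rho+\delta)\lambda r_3\Big(\frac{c_0\kappa^2}{512}-\frac{21}\Gamma\Big).
\]
For $\Gamma$ large enough, the loss on this event is $\gtrsim\lambda r_3$, and hence so is the risk.

\subsection*{The term $20^{-k}$}

If $M\rho<4\cdot100^k$, then $r_1\ge(2k)^{-1/2}10^{-k}\ge20^{-k}$, and there is nothing to prove. Otherwise, put $B=\lceil M\rho\rceil$.

Map the $k+1$ extremal points of $T_k$ onto $[1/4,1/2]$, and call them $z_i$. Let $q_i$ be the Lagrange weights for evaluation at $1$. As above, $\sum_i|q_i|=T_k(5)\le10^k$. Put $\delta=1/T_k(5)$, and let $(\pi,\eta)=(z_i,\operatorname{sign}q_i)$ with probability $\delta|q_i|$. Then $E\eta R(\pi)=\delta R(1)$ for every polynomial $R$ of degree at most $k$.

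This time the controls carry the marks. For $B$ centers, draw $(\pi_c,\eta_c)$ independently from this law, and give every control the mark $(1,\eta_c\sigma_1)$. The other centers have prevalence $\rho$ and marks uniform on $(1,\pm1)$.

We have $E\eta P_y(\pi)=0$ for $y<k$, and a center with $k$ cases shows no marks. The data are therefore independent of $\sigma_1$, and $P(\hat s_1\ne\sigma_1)=1/2$. By Chebyshev's inequality, the sum of $\pi_c\eta_c$ over the $B$ centers is below $B\delta/2$ with probability at most $1/(B\delta^2)\le1/4$. Also $\sum_{c=1}^M\pi_c\le2B$. Take $b_0=1/2$, so that the last sum in \eqref{eq:Qstar} is constant. With probability at least $1/4$, we then have $x(\sigma)-x(\hat s)\ge\delta/4$, and the loss is at least $\kappa\delta/8$. The risk is thus $\gtrsim10^{-k}$. This completes the proof of Theorem~\ref{thm:minimax}.\qed

\section*{Appendix C}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
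Use the construction of Appendix B with $d=1$, $\Lambda=\lambda$, $\tau=0$ and marks on the cases. For $s=\pm1$, let $\Theta_s=\{\bt\in\Theta:s\theta_1>\theta_0>0\}$. Then $\AUC_c=\kappa\{1+b_c(s)\}$ on $\Theta_s$, and $\AUC_c\le\kappa$ outside $\Theta_1\cup\Theta_{-1}$. All the AUCs lie in $[0,2\kappa]$, so $Q$ is again nondecreasing in each of them.

Let $m=M=68r$. Take $32r$ centers of type $1$ with prevalence $1/(8k)$, and $2r$ centers of type $-1$ with prevalence $1/k$. Their marks follow \eqref{eq:type}, with each value of $\xi_c$ assigned to half of each group. The other $34r$ centers have prevalence $2\rho$ and $a_c(1,1)=a_c(1,-1)=1/4$.

The aAUC is $5\kappa/4$ on both $\Theta_1$ and $\Theta_{-1}$. The variance on $\Theta_s$ is $\kappa^2/16$ times the total weight of the centers of type $s$. By monotonicity, every $\bt\notin\Theta_{-1}$ therefore has regret at least
\[
\frac{\lambda\kappa^2}{16}\cdot\frac{4r/k-2r/k}{6r/k+68r\rho}=\frac{\lambda\kappa^2}{16(3+34k\rho)} .
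\]

It remains to show that $\hat\bt_\lambda\notin\Theta_{-1}$ with probability tending to one. The empirical objective is constant on each $\Theta_s$, and $\hat\mu_1\to5\kappa/4$ in probability on both as $r\to\infty$. All controls are at the origin. So, given $Y_c=y$ with $1\le y<k$, the variable $y\widehat{\AUC}_c$ is binomial, and
\[
E(Y_c\widehat{\AUC}_c^2\mid Y_c=y)=\AUC_c+(y-1)\AUC_c^2 .
\]
Let $\chi(\pi)=E\{(Y-1)1(1\le Y<k)\}$ for $Y\sim\mathrm{Binomial}(k,\pi)$. By the law of large numbers, the empirical objective on $\Theta_1$ minus that on $\Theta_{-1}$ converges in probability to a positive multiple of $2\chi(1/k)-32\chi(1/(8k))$. Since $k\ge3$,
\[
\chi(1/k)\ge P_2(1/k)=\tfrac12(1-1/k)^{k-1}\ge\frac1{2e},\qquad\chi\Big(\frac1{8k}\Big)\le\binom k2\frac1{64k^2}\le\frac1{128}.
\]
The limit is positive, because $1/e>1/4$.
\end{proof}

\subsection*{Smoothing with a discrete biomarker}

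Take $m=M=1$, $p=2$ and prevalence $1/2$, so that the penalty vanishes. Let $h>0$ be nonrandom and tend to zero as the sample size grows. Controls have biomarkers $(0,\zeta)$ and cases have $V+(0,\zeta)$, where $\zeta\sim N(0,1/2)$ is independent of $V$. The shift $V$ equals each of $(0,-3)$ and $(0,300)$ with probability $0.4$, and each of $(1,3)$ and $(-1,3)$ with probability $0.1$.

For $\bt=(\theta_1,\theta_2)$ with $\theta_2>0$,
\[
\AUC(\bt)=0.4\{\Phi(-3)+\Phi(300)\}+0.1\{\Phi(3+\theta_1/\theta_2)+\Phi(3-\theta_1/\theta_2)\},
\]
and $\AUC(-\bt)=1-\AUC(\bt)$. At $\theta_2=0$ the AUC is $0.1$. So the maximum is attained at $(0,1)$ and lies in $(0.60,0.61)$, while $\AUC(\bt)<0.51$ whenever $|\theta_2|$ is small enough.

Conditions (A1) and (A2) of~\cite{mpk} are trivial with one center. The second biomarker has an everywhere positive conditional density, and the support spans $\mathbb R^2$, so (A3) and (A4) hold. Condition (A5) asks that both objectives attain their maxima over $\{\theta_2\ne0\}$. At $(\pm1,0)$, the derivative of the smoothed empirical AUC along the circle is a nondegenerate normal variable, given the outcomes and shifts. It is almost surely nonzero, so (A5) holds as well.

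Apply Lemma~\ref{lem:master} and \eqref{eq:ratio} to the class $\{z\mapsto\Phi(u^\top z):u\in\mathbb R^2\}$. Uniformly in $\bt$, the smoothed empirical AUC equals
\[
E\,\Phi\Big(\bt^\top V\big/\sqrt{h^2+\theta_2^2}\Big)+o_p(1).
\]
The expectation converges to $\AUC(\bt)<0.61$, uniformly on sets where $|\theta_2|$ is bounded away from zero. At $\theta_2=h/100$ and $\theta_1>0$, however, it converges to
\[
0.4\{\Phi(-3/\sqrt{10001})+\Phi(300/\sqrt{10001})\}+0.1>0.69 .
\]
Hence the second coordinate of $\hat\bt_\lambda$ tends to zero in probability, and its regret exceeds $0.09$ with probability tending to one.

\end{document}
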